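# On the cost of the gradient in algebraic branching programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Baur–Strassen theorem, an arithmetic circuit for a polynomial can be extended to the whole gradient at constant overhead. Ikenmeyer's bivariate Cayley–Hamilton theorem gives such an extension for his algebraic branching program (ABP) for the coefficients of the characteristic polynomial. We ask whether this is possible for all ABPs, and we prove that it is not. The following bounds hold over every nonzero commutative ring.

If a form of degree $d$ has a homogeneous ABP of width $n$, then its gradient has a homogeneous ABP of width at most $n^2d$ with $O(n^2d\log d)$ inner vertices. For $d\ge\max\{64,\ln^2(2n)\}$, the iterated matrix multiplication polynomial shows that both bounds are optimal up to constant factors.

For unrestricted ABPs, which have affine labels and no layers, we prove a polynomial gap. An explicit polynomial of degree $2n+1$ in $O(n^2)$ variables has an ABP with $O(n^2)$ vertices and edges, but its gradient requires $\Omega(n^3/\log n)$ vertices. Hence the Baur–Strassen theorem is false for ABPs and for skew circuits.

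Both lower bounds come from comparing the number of vertices of a program with the Hilbert series of the ideal generated by its outputs.

**Keywords:** gradient, Baur–Strassen theorem, algebraic branching programs, iterated matrix multiplication, Hilbert series, algebraic complexity theory

**Contents:** 1 Introduction · 2 Corollaries · 3 Related work · 4 Preliminaries · 5 The Hilbert series inequalities · 6 The layers of the gradient · 7 Appendix

## 1 Introduction

The gradient
$$\nabla f=\Big(\frac{\partial f}{\partial x_1},\ldots,\frac{\partial f}{\partial x_N}\Big)$$
of a polynomial $f$ consists of $N$ polynomials. For arithmetic circuits, all of them together cost only a constant factor more than $f$ [BS83]. We study this cost for algebraic branching programs. Throughout, $R$ is a nonzero commutative ring, and $R[\mathbf x]_d$ is the set of forms of degree $d$ over $R$. We treat $\nabla f$ as a set of polynomials.

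**The model.** We follow [Ike25]. An *affine algebraic branching program* (aABP) is a directed acyclic graph with a distinguished source, whose edges are labeled by polynomials of degree at most 1. A vertex $v$ computes the sum, over all paths from the source to $v$, of the product of the labels. The program computes a finite set $F$ if each element of $F$ is computed at some vertex. We write $\mathsf{ac}(F)$ for the least number of non-source vertices of such a program. This is the unrestricted model.

The term *ABP* is reserved for homogeneous programs. Their vertices are divided into layers $0,\ldots,\delta$, with the source in layer 0. An edge either stays in its layer and has a constant label, or leads to the next layer and has a label in $R[\mathbf x]_1$. The layers $1,\ldots,\delta-1$ are called *inner*. The *width* of an ABP is the largest number of vertices in an inner layer, and its *size* is the number of inner vertices. For $F\subseteq R[\mathbf x]_\delta$, let $w(F)$ and $\mathsf{size}(F)$ be the least width and the least size of an ABP that computes $F$.

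By [Ike25, Prop. 7.1], a form $f$ of degree $d\geq2$ has $w(f)\le n$ if and only if
$$f=M_1M_2\cdots M_d, \tag{1.1}$$
where $M_1$ is a $1\times n$ matrix, $M_d$ is an $n\times1$ matrix, the other $M_j$ are $n\times n$ matrices, and all entries are linear forms. If the entries are distinct variables, then $f$ is the iterated matrix multiplication polynomial $\mathrm{IMM}_{n,d}$.

**Motivation: The bivariate Cayley–Hamilton theorem.** Let $\chi_{n,j}$ be the degree $j$ coefficient of the characteristic polynomial of the variable matrix $X_n$, and let $G_j=(\nabla\chi_{n,j+1})^{\mathsf T}$, arranged as an $n\times n$ matrix. The bivariate Cayley–Hamilton theorem [Ike25, Thm. 5.1] is equivalent to the recursion
$$G_0=I_n,\qquad G_j=\chi_{n,j}\,I_n-G_{j-1}X_n. \tag{1.2}$$
The ABP in [Ike25, Thm. 6.1] computes $\chi_{n,1},\ldots,\chi_{n,d}$ with $\Theta(n^2d)$ vertices. By (1.2), adding $n^2$ vertices to each layer makes it compute $\nabla\chi_{n,d}$ as well. So for this program the gradient comes at constant overhead, both in width and in size.

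Is this an instance of a general principle? In other words, is there a constant $C$ such that every polynomial $f$ in $N$ variables satisfies
$$\mathsf{ac}(\nabla f)\ \le\ C\cdot\big(\mathsf{ac}(f)+N\big)\ ? \tag{1.3}$$
The construction in [BS83] does not give (1.3). It multiplies a prefix of (1.1) by a suffix, and a branching program cannot multiply two of its intermediate results.

**Main results: The gradient squares the width.** Our first main result determines the worst case for homogeneous programs. Every form $f$ of degree $d\ge3$ with $w(f)\le n$ satisfies
$$w(\nabla f)\le n^2d\qquad\text{and}\qquad\mathsf{size}(\nabla f)\le 2n^2d\ln d. \tag{Thm. 6.1}$$
For $d\ge\max\{64,\ln^2(2n)\}$ these bounds are optimal:
$$w(\nabla\mathrm{IMM}_{n,d})=\Theta(n^2d)\qquad\text{and}\qquad\mathsf{size}(\nabla\mathrm{IMM}_{n,d})=\Theta(n^2d\log d). \tag{Cor. 2.1}$$
The upper and lower bounds even agree layer by layer near the outputs, within a factor of 46. For comparison, $\mathrm{IMM}_{n,d}$ itself has size less than $nd$.

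This does not yet refute (1.3), because the lower bound assumes homogeneity. Moreover, $\mathrm{IMM}_{n,d}$ has about $n^2d$ variables, so its gradient is expensive partly because it has many entries. Our second main result removes both objections. For $n\ge3$ and $m\ge1$, the polynomial
$$g_{n,m}=\sum_{a,b=1}^n x_a^m\,y_{a,b}\,z_b^m$$
has $n^2+2n$ variables and an ABP of size $2nm$, but
$$\mathsf{ac}(\nabla g_{n,m})\ \ge\ \frac{n^2m}{4\ln n}. \tag{Cor. 2.2}$$
Taking $m=n$ shows that (1.3) fails even if $\mathsf{ac}(f)+N$ is raised to any power less than $3/2$. A non-explicit argument shows that (1.3) also fails in each fixed odd degree $d\ge5$, see Proposition 7.1.

The two explicit lower bounds have a common source. To a set $F$ of forms of equal degree over a field we attach a normalized Hilbert series $\kappa_F(\rho)$, $0<\rho<1$. It counts the elements of $F$, with a discount for their syzygies. Theorem 5.1 bounds the layers of every ABP, and the size of every aABP, from below in terms of $\kappa_F$. For a set of monomials, $\kappa_F$ is a rescaled probability, and we estimate it combinatorially.

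## 2 Corollaries

We first derive the lower bounds stated above from Theorems 5.1, 6.1 and 6.4. The proofs of these theorems do not use this section.

**2.1 Corollary** (The worst case for homogeneous programs). *For $n\ge1$ and $d\ge\max\{64,\ln^2(2n)\}$ we have*
$$w(\nabla\mathrm{IMM}_{n,d})=\Theta(n^2d)\qquad\text{and}\qquad\mathsf{size}(\nabla\mathrm{IMM}_{n,d})=\Theta(n^2d\log d),$$
*with absolute implied constants.*

*Proof.* The upper bounds are Theorem 6.1. The assumption gives $\lfloor d/3\rfloor/\ln(2n)\ge\sqrt d/4\ge2$. By Theorem 6.4, layer $d-\ell$ of any ABP for the gradient has at least $n^2d/(23\ell)$ vertices whenever $2\le\ell\le\sqrt d/4$. The case $\ell=2$ gives the bound on the width, and the sum over $\ell$ gives the bound on the size. ∎

For example, the case $n=1$ says that the $d$ products $\prod_{i\ne j}x_i$, $1\le j\le d$, have homogeneous ABP size $\Theta(d\log d)$.

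**2.2 Corollary** (Unrestricted programs). *Let $n\ge3$ and $m\ge1$. Then $g_{n,m}$ has an ABP of width $n$ and size $2nm$ with $2nm+n^2$ edges, each labeled by a single variable, and*
$$\mathsf{ac}(\nabla g_{n,m})\ \ge\ \frac{n^2m}{4\ln n}.$$

*Proof.* For each $a$, take a path of $m$ edges labeled $x_a$ that starts at the source. For each $b$, take a path of $m$ edges labeled $z_b$ that ends at the output vertex. Join the end of the former to the start of the latter by an edge labeled $y_{a,b}$. This is the claimed ABP.

For the lower bound we may assume that $R$ is a field, see §4. The derivatives with respect to the $y_{a,b}$ form the set $F=\{x_a^mz_b^m\mid 1\le a,b\le n\}$. Put $\rho=n^{-1/m}$. A monomial is divisible by an element of $F$ if and only if it is divisible by some $x_a^m$ and by some $z_b^m$. Hence (4.3) gives
$$\kappa_F(\rho)=\rho^{-2m}\big(1-(1-\rho^m)^n\big)^2\ \ge\ n^2(1-1/\mathrm e)^2\ \ge\ 0.39\,n^2\ \ge\ \frac{n^2}4+1 .$$
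Since $1-\rho\le(\ln n)/m$, the claim follows from Theorem 5.1(b). ∎

A *skew circuit* is an arithmetic circuit of fan-in 2 in which each product gate has a variable or a constant as one of its arguments.

**2.3 Corollary** (Failure of the Baur–Strassen theorem). *For no $\varepsilon>0$ do we have $\mathsf{ac}(\nabla f)=O\big((\mathsf{ac}(f)+N)^{3/2-\varepsilon}\big)$ for all $f$. The same holds if $\mathsf{ac}$ is replaced on both sides by the least number of edges of an aABP, or by the least size of a skew circuit.*

*Proof.* The polynomial $g_{n,n}$ has $O(n^2)$ variables, and by Corollary 2.2 it costs $O(n^2)$ in all three measures. Also, $\mathsf{ac}(\nabla g_{n,n})\ge n^3/(4\ln n)$. After unreachable vertices are deleted, an aABP has at least as many edges as non-source vertices, so the lower bound applies to edges. A skew circuit becomes an aABP with one non-source vertex per gate, so the lower bound also applies to skew circuits. ∎

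The exponent $3/2$ is optimal for programs that are at least as long as they are wide. Indeed, if $f$ is as in (1.1) with $n\le d$, and $s=nd$, then Theorem 6.1 gives $\mathsf{ac}(\nabla f)\le2s^{3/2}\ln s+N$.

## 3 Related work

**The Baur–Strassen theorem in restricted models.** [RSY08] prove a version of the theorem for syntactically multilinear circuits. The work closest to our question is [RS25], which shows that the theorem fails for formulas and for planar circuits. Those proofs use separators of trees and planar graphs, and their hard outputs are linear forms. In a branching program a linear form costs one vertex, so those examples say nothing about (1.3). We know of no earlier treatment of (1.3).

The recursive halving in Theorem 6.1 is the familiar scheme behind logarithmic checkpointing in automatic differentiation [Gri92]. We apply it to the outer product of a suffix and a prefix of (1.1), which avoids multiplying intermediate results.

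**Lower bounds for branching programs.** [Kum19] proves a quadratic lower bound for homogeneous ABPs via the singular locus. [GGIL22] refine this method, and [CKSV22] extend it to layered programs with affine labels. Over $\mathbb C$, superlinear lower bounds for determinantal complexity, and hence for aABPs, are given in [She26, KV26] for power sums and in [OAI26] for the permanent.

All these bounds concern a single polynomial, and their order is at most the number of variables times the degree. The monomials $x_a^mz_b^m$ involve $2n$ variables and have degree $2m$, and Corollary 2.2 exceeds this product by a factor of order $n/\log n$. Nor can Corollary 2.2 be obtained from a lower bound for one linear combination of these monomials. Every such combination has an ABP of size $2nm$, even if its coefficients are new variables.

**Hilbert functions.** The Hilbert function of an ideal of partial derivatives is the measure in the method of shifted partial derivatives [Kay12], see also [ELSW18]. Estimating it by counting multiples of monomials is standard in work on circuits of small depth, and [FLMS15] do this for iterated matrix multiplication. Our $\kappa_{\nabla f}$ is a generating function for this measure at order one. What we add is the comparison with the vertices of a branching program. In particular, (5.3) needs no assumption on depth, layers or homogeneity. It resembles the fact from linear systems theory that the McMillan degree of a transfer function is at most the number of states.

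## 4 Preliminaries

Reducing all labels modulo a maximal ideal turns a program over $R$ into a program over a field $\mathbb F$, with the same graph and the same layers. The new program computes the reductions of the old outputs. It therefore suffices to prove our lower bounds over fields. In the same way we may substitute variables by variables or by zero.

Let $S=\mathbb F[x_1,\ldots,x_N]$ contain all variables of the program. We write $S_D$ for the forms of degree $D$, and $S_{\le D}$ for the polynomials of degree at most $D$, with $S_{\le-1}=0$. For $0<\rho<1$ we have
$$\sum_{D\ge0}\dim(S_D)\,\rho^D=(1-\rho)^{-N},\qquad\sum_{D\ge0}\dim(S_{\le D})\,\rho^D=(1-\rho)^{-N-1}. \tag{4.1}$$
Let $F\subseteq S_\delta$ be finite, with $\delta\ge1$. For a subspace $V\subseteq S$, let $F\cdot V$ be the span of all $fh$ with $f\in F$ and $h\in V$. We define
$$\kappa_F(\rho)\ :=\ (1-\rho)^N\sum_{D\ge0}\dim(F\cdot S_D)\,\rho^D . \tag{4.2}$$
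The series converges, because $\dim(F\cdot S_D)\le|F|\dim S_D$.

The *random monomial* $\xi$ with parameter $\rho$ equals a given monomial $\mu$ with probability $(1-\rho)^N\rho^{\deg\mu}$. Its $N$ exponents are independent, and each is at least $r$ with probability $\rho^r$. If $F$ consists of monomials, then $F\cdot S_D$ has as a basis the monomials of degree $\delta+D$ that are divisible by an element of $F$. In this case,
$$\kappa_F(\rho)\ =\ \rho^{-\delta}\,\Pr\big[\text{some element of $F$ divides }\xi\big]. \tag{4.3}$$

## 5 The Hilbert series inequalities

The idea of part (b) below is that a new vertex contributes little. Its multiples by $S_{\le D-1}$ already lie in the span of the multiples of earlier vertices by $S_{\le D}$. Only its multiples by $S_D$ can be new.

**5.1 Theorem** (Hilbert series inequalities). *Let $\mathbb F$ be a field, let $F\subseteq S_\delta$ be finite with $\delta\geq 1$, and let $0<\rho<1$.*

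*(a) In every ABP that computes $F$, and for every $1\le k<\delta$, layer $\delta-k$ has at least $\rho^k\,\kappa_F(\rho)$ vertices.*

*(b) We have $\displaystyle\mathsf{ac}(F)\ \ge\ \frac{\kappa_F(\rho)-1}{1-\rho}$.*

*Proof.* (a) Let the vertices of layer $\delta-k$ compute $u_1,\ldots,u_W\in S_{\delta-k}$. A nonzero $f\in F$ is computed in layer $\delta$, and every path from the source to its vertex meets layer $\delta-k$. We group these paths by their last vertex in that layer and obtain $f=\sum_i u_ih_i$ with $h_i\in S_k$. Hence $F\cdot S_D\subseteq\sum_i u_iS_{D+k}$, which gives
$$\dim(F\cdot S_D)\ \le\ W\dim S_{D+k}. \tag{5.2}$$
We multiply by $(1-\rho)^N\rho^D$ and sum over $D\ge0$. By (4.1), this yields $\kappa_F(\rho)\le W\rho^{-k}$.

(b) Take an aABP that computes $F$ and has $s$ non-source vertices. List them in topological order, and let $u=(u_1,\ldots,u_s)^{\mathsf T}$ be the column of polynomials that they compute. Let $\beta_{j,i}\in S_{\le1}$ be the label of the edge from vertex $j$ to vertex $i$, where the source has index 0 and missing edges have label 0. Then $u_i=\beta_{0,i}+\sum_{1\le j<i}\beta_{j,i}u_j$. In matrix form,
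$$Au=b,$$
where the $s\times s$ matrix $A$ and the column $b$ have entries in $S_{\le1}$, and $\det A=1$.

Fix $D\ge0$ and consider the $\mathbb F$-linear map
$$\Phi:\ S_{\le D}\oplus(S_{\le D})^s\to S,\qquad(h_0,h)\mapsto h_0+hu,$$
where $h$ is a row vector. Every element of $F$ is an entry of $u$, so the image of $\Phi$ contains $F\cdot S_{\le D}$.

For each row vector $q\in(S_{\le D-1})^s$, the pair $(-qb,\,qA)$ lies in the domain of $\Phi$, and $\Phi$ maps it to $q(Au-b)=0$. Since $\det A\ne0$, the map $q\mapsto qA$ is injective. Therefore $\dim\ker\Phi\ge s\dim S_{\le D-1}$, and
$$\dim(F\cdot S_{\le D})\ \le\ (s+1)\dim S_{\le D}-s\dim S_{\le D-1}\ =\ \dim S_{\le D}+s\dim S_D. \tag{5.3}$$
All elements of $F$ are forms of the same degree, so the left-hand side equals $\sum_{i=0}^D\dim(F\cdot S_i)$. We multiply (5.3) by $\rho^D$ and sum over $D\ge0$. By (4.1) and (4.2) we obtain
$$\frac{\kappa_F(\rho)}{(1-\rho)^{N+1}}\ \le\ \frac1{(1-\rho)^{N+1}}+\frac s{(1-\rho)^N}.$$
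This says that $\kappa_F(\rho)\le1+s(1-\rho)$. ∎

**5.4 Remark.** The proof of (b) uses acyclicity only through $\det A\ne0$, provided that $\Phi$ is allowed to take values in the field of rational functions. Hence, over a field, the bound in Corollary 2.2 holds for the size of every nonsingular linear system $Au=b$ with affine entries whose solution has the gradient among its coordinates. In this sense cycles and divisions do not help.

## 6 The layers of the gradient

We now construct an ABP for the gradient of any product (1.1). We then show that, for iterated matrix multiplication, its layers near the outputs have the least possible order of magnitude. The gradient of a degree $d$ form is computed in layer $d-1$, so the inner layers are the layers $d-\ell$ with $2\le\ell\le d-1$.

**6.1 Theorem.** *Let $f\in R[\mathbf x]_d$ have $N$ variables, with $d\ge3$ and $w(f)\le n$. Then $\nabla f$ has an ABP whose layer $d-\ell$ has at most $2n^2d/\ell$ vertices, for every $2\le\ell\le d-1$. Moreover,*
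$$w(\nabla f)\le n^2d,\qquad\mathsf{size}(\nabla f)\le2n^2d\ln d,\qquad\mathsf{ac}(\nabla f)\le2n^2d\ln d+N.$$

*Proof.* Write $f$ as in (1.1). For an interval of integers $I=[a,b]\subseteq[1,d]$, define
$$T_I\ :=\ (M_{b+1}\cdots M_d)\,(M_1\cdots M_{a-1}),$$
where an empty product is the $1\times1$ matrix $(1)$. This is a column times a row. It has at most $n^2$ entries, and they are forms of degree $d-|I|$. We have $T_{[1,d]}=(1)$, and for $a<b$ we have
$$T_{[a+1,b]}=T_{[a,b]}\,M_a,\qquad T_{[a,b-1]}=M_b\,T_{[a,b]}. \tag{6.2}$$
So deleting an endpoint of the interval takes one layer of edges. By the product rule,
$$\frac{\partial f}{\partial x_i}\ =\ \sum_{j=1}^d\operatorname{tr}\Big(T_{[j,j]}\,\frac{\partial M_j}{\partial x_i}\Big), \tag{6.3}$$
and the matrices $\partial M_j/\partial x_i$ are constant.

Consider the binary tree with root $[1,d]$ in which the children of an interval $I$ with $|I|\ge2$ consist of its first $\lfloor|I|/2\rfloor$ and its last $\lceil|I|/2\rceil$ elements. Let $J$ be a node with parent $I$. We pass from $I$ to $J$ by deleting the elements of $I\setminus J$ one at a time, starting from the outer end. This produces one interval $J_\ell$ of each length $\ell$ with $|J|\le\ell<|I|$. For each of these intervals we put one vertex per entry of $T_{J_\ell}$ into layer $d-\ell$, with incoming edges given by (6.2). The source computes $T_{[1,d]}$.

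Layer $d-1$ now computes all $T_{[j,j]}$. By (6.3), each partial derivative is an $R$-linear combination of their entries. We may therefore replace this layer by $N$ vertices that compute $\nabla f$ directly from layer $d-2$.

It remains to count. The nodes $J$ that contribute to layer $d-\ell$ are those with $|J|\le\ell$ whose parent has length greater than $\ell$. None of them is a proper ancestor of another, so they are pairwise disjoint. Each has length at least $\lfloor(\ell+1)/2\rfloor\ge\ell/2$. Hence there are at most $2d/\ell$ of them, and each contributes at most $n^2$ vertices. The three displayed bounds follow, because $\sum_{\ell=2}^{d-1}1/\ell\le\ln d$. ∎

**6.4 Theorem.** *Let $n\ge1$ and $d\ge3$, and let $\ell$ be an integer with $2\le\ell\le\lfloor d/3\rfloor/\ln(2n)$. In every ABP that computes $\nabla\mathrm{IMM}_{n,d}$, layer $d-\ell$ has at least*
$$\frac{n^2d}{23\,\ell}$$
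*vertices.*

*Proof.* By §4 we may work over a field. Put $L=\lfloor d/3\rfloor$ and $\rho=1-1/\ell$. Note that $\ell<d/2$, so layer $d-\ell$ is an inner layer.

Write $\mathrm{IMM}_{n,d}=Y_1\cdots Y_d$ as in (1.1). For $1<j<d$, the derivative with respect to the variable $[Y_j]_{a,b}$ is
$$[Y_1\cdots Y_{j-1}]_a\cdot[Y_{j+1}\cdots Y_d]_b .$$
In the given ABP for the gradient we substitute
$$Y_1\mapsto(x_{1,1},\ldots,x_{1,n}),\qquad Y_i\mapsto\operatorname{diag}(x_{i,1},\ldots,x_{i,n})\quad(1<i<d),\qquad Y_d\mapsto(x_{d,1},\ldots,x_{d,n})^{\mathsf T}.$$
The resulting ABP has the same layers, and it computes the monomials
$$\mu_{j,a,b}\ =\ \prod_{i<j}x_{i,a}\ \prod_{i>j}x_{i,b}$$
of degree $d-1$. Let $F$ be the set of all $\mu_{j,a,b}$ with $L<j\le d-L$ and $1\le a,b\le n$.

We estimate $\kappa_F(\rho)$ with (4.3). We call $x_{1,c},\ldots,x_{d,c}$ the *track* $c$. A variable is *present* if it divides the random monomial $\xi$, and *absent* otherwise. The variables are present independently, each with probability $\rho$. For each triple $(j,a,b)$ as above, let $E_{j,a,b}$ be the event that all of the following hold.

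1. Every variable of $\mu_{j,a,b}$ is present.
2. The variable $x_{j,a}$ is absent.
3. For each $c\ne a$, at least one of the first $L$ variables of track $c$ is absent.
4. For each $c\ne b$, at least one of the last $L$ variables of track $c$ is absent.

These conditions concern pairwise disjoint sets of variables, also when $a=b$. Indeed, at positions before $j$, condition 1 involves only track $a$ and condition 3 only the other tracks. At positions after $j$, condition 1 involves only track $b$ and condition 4 only the other tracks. Position $j$ occurs only in condition 2. Hence
$$\Pr[E_{j,a,b}]\ =\ \rho^{d-1}\,(1-\rho)\,(1-\rho^L)^{2n-2}.$$

The events $E_{j,a,b}$ are pairwise disjoint, because the triple can be read off from $\xi$. Track $a$ is the only track whose first $L$ variables are all present. Track $b$ is the only track whose last $L$ variables are all present. The index $j$ is the first position at which track $a$ has an absent variable.

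On $E_{j,a,b}$, the monomial $\mu_{j,a,b}$ divides $\xi$. There are $n^2(d-2L)$ triples, so (4.3) gives
$$\kappa_F(\rho)\ \ge\ n^2\,(d-2L)\,(1-\rho)\,(1-\rho^L)^{2n-2}. \tag{6.5}$$
The assumption on $\ell$ gives $\rho^L\le\mathrm e^{-L/\ell}\le1/(2n)$. We use the inequality $(1-1/r)^{r-1}\ge1/\mathrm e$ for $r=2n$ and for $r=\ell$, and obtain
$$(1-\rho^L)^{2n-2}\ge1/\mathrm e\qquad\text{and}\qquad\rho^{\ell-1}\ge1/\mathrm e .$$
Finally, we apply Theorem 5.1(a) with $\delta=d-1$ and $k=\ell-1$. By (6.5) and $d-2L\ge d/3$, layer $d-\ell$ has at least
$$\rho^{\ell-1}\,\kappa_F(\rho)\ \ge\ \frac{n^2d}{3\mathrm e^2\,\ell}\ \ge\ \frac{n^2d}{23\,\ell}$$
vertices. ∎

The factor $\log d$ in Corollary 2.1 arises because each layer is tested with its own value of $\rho$. For a program without layers, Theorem 5.1(b) uses only one value at a time. Also, for programs that are much wider than they are long, we do not determine the worst case: the exponent lies between $3/2$ (Corollary 2.3) and $2$ (Proposition 7.2).

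**6.6 Open Problem.** Is $\mathsf{ac}\big(\nabla(x_1\cdots x_d)\big)\in\Omega(d\log d)$? What is the infimum of all $\theta$ such that $\mathsf{ac}(\nabla f)=O\big((\mathsf{ac}(f)+N)^\theta\big)$ for all $f$?

## 7 Appendix

This appendix contains two complements whose proofs use standard techniques.

### 7.I Fixed degree

The degree of $g_{n,n}$ grows with $n$. From the bivariate viewpoint of [Ike25], one may ask whether (1.3) holds with a constant that depends on the degree. It does not. The proof is a parameter count in the style of [PS73]. Unlike Corollary 2.3, the result is not explicit, and it concerns only the number of vertices.

**7.1 Proposition.** *Let $c,m\ge2$, $n=m^c$ and $d=2c+1$. There is a form $h$ of degree $d$ over $R$, in at most $3n$ variables, that has an ABP with at most $4n$ non-source vertices and satisfies*
$$\mathsf{ac}(\nabla h)\ \ge\ \frac{n^{\frac32-\frac1{d-1}}}{\sqrt{d-1}}-1 .$$

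*Proof.* We use variables $y_1,\ldots,y_n$ and $x_{i,t}$ with $1\le i\le2c$ and $1\le t\le m$. Their number is $n+2cm\le3n$. Let $P_1,\ldots,P_n$ be the monomials $x_{1,t_1}\cdots x_{c,t_c}$, and let $Q_1,\ldots,Q_n$ be the monomials $x_{c+1,t_1}\cdots x_{2c,t_c}$. For a tensor $\tau\in R^{n\times n\times n}$ put
$$h_\tau=\sum_{k,a,b}\tau_{k,a,b}\,P_a\,y_k\,Q_b .$$
An $m$-ary tree of depth $c$ computes all $P_a$ at its leaves. A reversed tree of the same shape has a path of weight $Q_b$ from its $b$-th leaf to its root. We join leaf $a$ of the first tree to leaf $b$ of the second by an edge labeled $\sum_k\tau_{k,a,b}\,y_k$. This ABP computes $h_\tau$ and has $2(m+\cdots+m^c)+1\le4n$ non-source vertices.

It suffices to find a suitable $\tau$ over a residue field $\mathbb F$, since any lift to $R$ then has the required properties. Let $s$ be the maximum of $\mathsf{ac}(\nabla h_\tau)$ over all $\tau\in\mathbb F^{n\times n\times n}$. It is finite by Theorem 6.1. We have $s\ge n$, because for some $\tau$ the $n$ derivatives
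$$\frac{\partial h_\tau}{\partial y_k}=\sum_{a,b}\tau_{k,a,b}\,P_aQ_b$$
are distinct and nonconstant. They do not involve the $y$-variables, so we may set these variables to zero in any program that computes them.

Consider the complete acyclic digraph on $s+1$ vertices, with arbitrary affine labels in the $x$-variables. Take $n$ arbitrary linear combinations of the polynomials computed at its vertices. These data depend on
$$p=\binom{s+1}2(2cm+1)+n(s+1)\ \le\ 2cm\,(s+1)^2$$
parameters. Reading off the coefficient of $P_aQ_b$ in the $k$-th combination defines a polynomial map $\mathbb F^p\to\mathbb F^{n^3}$, and this map is surjective by the choice of $s$.

It follows that $p\ge n^3$. For finite $\mathbb F$ this is a comparison of cardinalities. For infinite $\mathbb F$, if $p<n^3$, then the coordinates of the map are algebraically dependent, so some nonzero polynomial vanishes on all of $\mathbb F^{n^3}$, which is impossible. We conclude that $(s+1)^2\ge n^3/(2cm)=n^{3-1/c}/(d-1)$. ∎

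### 7.II A quadratic upper bound

**7.2 Proposition.** *Every polynomial $f$ in $N$ variables satisfies $\mathsf{ac}(\nabla f)\le(\mathsf{ac}(f)+1)^2+N$.*

*Proof.* Take an aABP with $s=\mathsf{ac}(f)$ non-source vertices and labels $\beta(u,v)$ that computes $f$ at a vertex $t$. We may assume that $t$ has no outgoing edges. Let $P_u$ be the polynomial computed at $u$, and let $Q_v$ be the total weight of the paths from $v$ to $t$. Then
$$\frac{\partial f}{\partial x_i}=\sum_{(u,v)}\frac{\partial\beta(u,v)}{\partial x_i}\,P_uQ_v,$$
where the sum is over all edges and the coefficients are constants. For each of the $s+1$ vertices $u$, we attach a copy of the program with all edges reversed, and identify the copy of $t$ with $u$. The copy of $v$ then computes $P_uQ_v$. We add one vertex for each partial derivative. The result has $s+s(s+1)+N\le(s+1)^2+N$ non-source vertices. ∎
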